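\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\ee}{\mathrm e}
\newcommand{\var}{\operatorname{var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\begin{document}
\title[Glauber dynamics for two-layer random hypergraphs]
{Spectral gap of the Glauber dynamics for two-layer random hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

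\begin{abstract}
Keep each $r$-subset of an $n$-set with probability $q$, then keep with
probability $p$ each $(r+1)$-subset whose $r$-subsets have all been kept. We
study the Glauber dynamics of the joint law of the two layers. For fixed
$r\ge2$ and $q$ bounded away from $1$, we find an asymptotic equivalent of its
spectral gap, uniformly in $p\in(0,1)$. It is the smaller of
$\binom nr(1-p)^{n-r}$ and the root of an explicit equation. For fixed $q$,
the two terms cross at $p\sim\frac r{1-q^r}\frac{\log n}n$. At that point the
slowest eigenfunction moves from configurations whose first layer has density
$q$ to configurations where it has density $1$. For fixed $q$ and
$p=b\log n/n$, we also show that the mixing time is $n^{b+o(1)}$. The gap is
obtained from the chaos decomposition for conditionally independent random
variables and a new weighted Efron--Stein inequality.
\end{abstract}

\maketitle
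\tableofcontents

\section{Introduction}

A Malliavin structure comes with a Markov process, whose spectral gap is the
best constant in the associated Poincar\'e inequality. On a product space, this
process is the Glauber dynamics. Its eigenspaces are the Hoeffding chaoses, its
gap is $1$, and the inequality is that of Efron and Stein \cite{ES,DH,Do}.
Decreusefond and Vuong \cite{DV} showed that all this remains true for random
variables which are independent given a latent variable $Z$, as long as $Z$ is
held fixed. Their main example is the exchangeable hypergraph
$\mathbb T^{(3)}(n,q,p)$, built along the recipe of \cite{Au}: $Z$ is an
Erd\H os--R\'enyi graph of density $q$, and each of its triangles becomes a
hyperedge with probability $p$. The two layers together form a multi-parameter
random simplicial complex \cite{CF}.

The next step is to let the latent graph move too. A chaos decomposition for
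the two layers is proposed in \cite[Section 5.4]{DV}, with the usual Glauber
dynamics as its Markov process. Such a decomposition does hold if one resamples
the independent variables from which the layers are built. But if each edge and
each hyperedge is resampled given all the others, the gradients do not commute
(Remark~\ref{rem:commute}): an edge cannot move while it carries a hyperedge.
We ask what the spectral gap of this dynamics actually is.

We answer for layers of $r$-sets and $(r+1)$-sets, where $r\ge2$ is fixed. The
model of \cite{DV} is the case $r=2$. Put $\lambda=(n-r)\log\frac1{1-p}$, which
is close to $np$ for small $p$, and $\ell=\lambda q^r$. Theorem~\ref{thm:gap}
states that, uniformly in $0<p<1$ and $0<q\le q_0<1$,
\begin{equation}\label{eq:main}
 \gap\sim\min\Big\{\gamma,\ \binom nr(1-p)^{n-r}\Big\},
\end{equation}
where $\gamma$ is the root in $(0,1)$ of
\begin{equation}\label{eq:gamma}
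 \frac1\gamma=q+(1-q)\Big(\ee^\ell+\frac{r\ell}{1-\gamma}
 +\sum_{k\ge1}\frac{\ell^k}{k!\,(k-\gamma)}\Big).
\end{equation}
The first term in \eqref{eq:main} is a relaxation rate near equilibrium. The
second is the rate at which a complete first layer loses its first element.
Although a complete first layer has probability $q^{\binom nr}$, the second
term takes over for $p$ of order $\log n/n$. For fixed $q$, the slowest
eigenfunction then localizes on nearly complete first layers
(Theorem~\ref{thm:loc}). This transition is purely dynamical, since the law of
$Z$ does not depend on $p$. Formula \eqref{eq:main} also tells exactly when the
unit gap survives in the limit (Corollary~\ref{cor:phases}). It can fail when
$q\to1$ (Remark~\ref{rem:star}).

We know of no earlier estimate of this gap. The dynamic complexes of \cite{OST}
are driven by independent processes, one for each face, so that no face ever
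blocks another. Our equilibrium law is an exponential random simplicial complex
\cite{ZEK}. However, slow mixing for exponential random graphs \cite{BBS} comes
from competing equilibrium densities, and here there is only one. The closest
relatives are kinetically constrained models, for which constrained Poincar\'e
inequalities are developed in \cite{CMRT,MT}, and whose dynamical first-order
transitions are described in \cite{Ga}. Those results concern other constraints
and do not give \eqref{eq:main}.

The proof has two steps. The conditional chaos decomposition of \cite{DV} lets
us integrate out the hyperedges, in the manner of a Schur complement and with
no loss at first order (Proposition~\ref{prop:reduction}). What remains is an
Efron--Stein inequality for $Z$ with weights that decay exponentially in the
codegrees. We prove it with the sharp constant in Theorem~\ref{thm:ES}. The
difficulty is to exclude every trap of intermediate size, such as a vertex of
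very large degree. For this we bound the mass that a function of small energy
can put on atypical configurations, one scale after another. The use of a drift
for such bounds is inspired by the Lyapunov method \cite{BBCG}, and the regions
are glued with the IMS formula for Schr\"odinger operators \cite{CFKS}.

Section~\ref{sec:structure} describes the Dirichlet structure and reduces it to
the first layer. Section~\ref{sec:ineq} contains the functional inequalities.
They are applied to the spectral gap in Section~\ref{sec:gap}. Mixing times are
treated in Section~\ref{sec:mix}.

\section{Dirichlet structure of two-layer hypergraphs}\label{sec:structure}

\subsection{Preliminaries}

Fix $r\ge2$ and $q_0<1$. The parameters $p=p_n\in(0,1)$ and $q=q_n\in(0,q_0]$
are arbitrary sequences, so that our limits are uniform. We always take $n$
large enough. The positive constants $c,C$ may depend on the quantities declared
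to be fixed, but not on $n,p,q$. We set
\[
 m=n-r,\quad N=\binom nr,\quad \beta=\log\frac1{1-p},\quad
 \rho=\frac p{1-p},\quad\lambda=\beta m,\quad \ell=\lambda q^r.
\]
Note that $1+\rho=\ee^\beta$. Let $\hat A=\binom{[n]}r$ and
$A=\binom{[n]}{r+1}$. The elements of $\hat A$ are called \emph{cells}.

\begin{definition}[Two-layer hypergraph]
Let $Z=(Z_e)_{e\in\hat A}$ be independent Bernoulli variables of parameter $q$.
A set $\alpha\in A$ is \emph{available} if $Z_e=1$ for all cells
$e\subset\alpha$. Given $Z$, the variables $(X_\alpha)_{\alpha\in A}$ are
independent, Bernoulli of parameter $p$ if $\alpha$ is available, and zero
otherwise. The $\alpha$ with $X_\alpha=1$ are the \emph{hyperedges}. We denote
by $\mu$ the law of $\mathsf X=(Z,X)$.
\end{definition}

The \emph{book} $\cB_e$ of a cell $e$ is the set of $\alpha\supset e$ such that
$Z_{e'}=1$ for all cells $e'\subset\alpha$ other than $e$. The \emph{codegree}
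$d_e=|\cB_e|$ does not depend on $Z_e$, and it is binomial with parameters $m$
and $q^r$. We write $Y_e=Z_e-q$ and $\bar Z=N^{-1}\sum_eZ_e$.

For a function $f$ of $Z$, let $f^{e,0}$ and $f^{e,1}$ be obtained by setting
$Z_e$ to $0$ and to $1$, and let $\nabla_ef=f^{e,1}-f^{e,0}$. For a positive
function $w$ on $\{0,\dots,m\}$, define
\[
 \cD_w(f)=q(1-q)\sum_e\E\big[w(d_e)(\nabla_ef)^2\big].
\]
The Efron--Stein inequality reads $\var f\le\cD_1(f)$.

\subsection{Glauber dynamics}

\begin{definition}[Glauber dynamics]
For $a\in A\cup\hat A$, let $D_aF=F-\E[F\,|\,\mathsf X^{\{a\}}]$, where
$\mathsf X^{\{a\}}$ consists of all the coordinates except $a$. The Glauber
dynamics is the Markov process on the support of $\mu$ with generator
$\mathsf L=-\sum_aD_a$. Its Dirichlet form and spectral gap are
\[
 \cE(F)=\sum_a\E[(D_aF)^2],\qquad \gap=\min_{\var F>0}\frac{\cE(F)}{\var F}.
\]
\end{definition}

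The process is reversible. It is irreducible, since one can remove all the
hyperedges and then all the cells. The part
$\cE^Z(F)=\sum_{\alpha\in A}\E[(D_\alpha F)^2]$ of $\cE$ is the conditional
Dirichlet form of \cite{DV}. On $\{Z_e=0\}$, let $\Delta_eF$ be the increment
of $F$ when $Z_e$ is switched to $1$ and nothing else changes.

\begin{lemma}\label{lem:form}
Let $1/\kappa(d)=q+(1-q)\ee^{\beta d}$. Then
\[
 \cE(F)=\cE^Z(F)+q(1-q)\sum_e\E\big[\kappa(d_e)(\Delta_eF)^2\,\big|\,Z_e=0\big].
\]
In particular, $\cE(f)=\cD_\kappa(f)$ if $f$ is a function of $Z$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:form}]
If a hyperedge contains $e$, then $Z_e$ is determined by the other coordinates
and $D_eF=0$. The remaining configurations come in pairs $(\omega,\omega')$,
where $Z_e=0$ in $\omega$ and $\omega'$ is obtained by switching $Z_e$. We have
$\mu(\omega')/\mu(\omega)=q\ee^{-\beta d_e}/(1-q)$. The contribution of this
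pair to $\E[(D_eF)^2]$ is
\[
 \frac{\mu(\omega)\mu(\omega')}{\mu(\omega)+\mu(\omega')}(\Delta_eF)^2
 =q\,\mu(\omega)\,\kappa(d_e)(\Delta_eF)^2 .
\]
It remains to sum over $\omega$ and $e$.
\end{proof}

\begin{remark}\label{rem:commute}
Let $P_a=\mathrm{Id}-D_a$ and $e\subset\alpha$. When $e$ is the only absent
cell of $\alpha$, we have $P_\alpha P_eX_\alpha=0$ but
$P_eP_\alpha X_\alpha>0$. So these gradients do not commute. Moreover, the test
function $Z_e$ gives
\begin{equation}\label{eq:onecell}
 \gap\le\E[\kappa(d_e)]<1 .
\end{equation}
\end{remark}

\subsection{Chaos decomposition}

For $S\subset A$, let $\phi_S=\prod_{\alpha\in S}(p-X_\alpha)/\sqrt{p(1-p)}$.
Given $Z$, the $\phi_S$ for which all the elements of $S$ are available form an
orthonormal basis. In this basis, the chaos decomposition of
\cite[Section 2.3]{DV} reads
\begin{equation}\label{eq:chaos}
 F=\E[F|Z]+\sum_{S\ne\emptyset}F_S(Z)\,\phi_S,\qquad
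 \cE^Z(F)=\E\sum_{S\neq\emptyset}|S|\,F_S^2 .
\end{equation}
Put $\nu_1=r+1$ and $\nu_k=1$ for $k\ge2$. A set $S\neq\emptyset$ is contained
in at most $\nu_{|S|}$ books, because two distinct elements of $A$ share at most
one cell. For $0<z<1$, define
\[
 R_z(d)=\sum_{k\ge1}\binom dk\frac{\nu_k\,\rho^k}{k-z},\qquad
 \frac1{\kappa_z(d)}=\frac1{\kappa(d)}+(1-q)R_z(d).
\]

\begin{proposition}[Reduction to the first layer]\label{prop:reduction}
For every $F$ and every $z\in(0,1)$, the function $f=\E[F|Z]$ satisfies
\[
 \cE(F)-z\var F\ \ge\ \cD_{\kappa_z}(f)-z\var f .
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Let $h_e=\sum_{\emptyset\ne S\subset\cB_e}\rho^{|S|/2}F_S^{e,1}$, a function of
$Z$ which does not depend on $Z_e$. Just after $Z_e$ is switched to $1$, we have
$\phi_{\{\alpha\}}=\sqrt\rho$ for every $\alpha\in\cB_e$. The other available
coordinates are still independent Bernoulli variables of parameter $p$. Hence
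\begin{equation}\label{eq:meanincr}
 \E[\Delta_eF\,|\,Z]=\nabla_ef+h_e\quad\text{on }\{Z_e=0\}.
\end{equation}
By \eqref{eq:chaos} and the Cauchy--Schwarz inequality, with $0/0=0$,
\begin{equation}\label{eq:CS}
\begin{aligned}
 \cE^Z(F)-z\,\E[(F-f)^2]
 &\ge\sum_e\E\Big[Z_e\sum_{\emptyset\ne S\subset\cB_e}
 \frac{|S|-z}{\nu_{|S|}}F_S^2\Big]\\
 &\ge q\sum_e\E\Big[\frac{h_e^2}{R_z(d_e)}\Big].
\end{aligned}
\end{equation}
Lemma~\ref{lem:form} and Jensen's inequality now give
\[
 \cE(F)-z\var F+z\var f\ge
 q\sum_e\E\Big[(1-q)\kappa(d_e)(\nabla_ef+h_e)^2+\frac{h_e^2}{R_z(d_e)}\Big].
\]
The minimum of the bracket over $h_e$ is $(1-q)\kappa_z(d_e)(\nabla_ef)^2$.
This is also its value when $d_e=0$, since then $h_e=0$.
\end{proof}

\section{Functional inequalities}\label{sec:ineq}

In this section all the functions depend on $Z$ only. The weight $w=w_n$ takes
its values in $(0,1]$, and we write $\|g\|_w^2=\cD_w(g)+\E[g^2]$.

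\subsection{Integration by parts and localization}

\begin{lemma}[Integration by parts]\label{lem:ibp}
For all functions $g$ and $(u_e)_{e\in\hat A}$,
\begin{multline}\label{eq:ibp}
 \E\Big[g^2\sum_eu_eY_e\Big]\le
 \cD_w(g)^{1/2}\,\E\Big[g^2\sum_e\frac{(u_e^{e,0})^2}{w(d_e)}\Big]^{1/2}
 +\E\Big[g^2\sum_e|\nabla_eu_e|\Big].
\end{multline}
In particular, let $V\ge1$ and $\theta\in(0,1]$. Suppose that $u_e\equiv0$ for
all but $O(V)$ cells, that $|u_e|=O(1/V)$ and $|\nabla_eu_e|=O(1/(nV))$, and that
$u_e=0$ whenever $w(d_e)<n^\theta/V$. Then
\begin{equation}\label{eq:ibp2}
 \E\Big[g^2\sum_eu_eY_e\Big]\le Cn^{-\theta/2}\|g\|_w^2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ibp}]
Replacing $u_e$ by $u_e^{e,0}$ costs at most the last term of \eqref{eq:ibp}.
Let $\E_e$ denote integration over $Z_e$. We have
\[
 \E_e[Y_eg^2]=q(1-q)(\nabla_eg)(g^{e,1}+g^{e,0}),\qquad
 q(1-q)(g^{e,1}+g^{e,0})^2\le\E_e[g^2].
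\]
Since $u_e^{e,0}$ and $d_e$ do not depend on $Z_e$, the Cauchy--Schwarz
inequality yields \eqref{eq:ibp}. Under the further assumptions, the two sums
on its right-hand side are $O(n^{-\theta})$ and $O(1/n)$.
\end{proof}

The next lemma is the discrete form of the IMS formula \cite{CFKS}.

\begin{lemma}[Localization]\label{lem:ims}
If $\sum_\sigma\chi_\sigma^2=1$, then
\[
 \sum_\sigma\cD_w(\chi_\sigma g)\le\cD_w(g)
 +\E\Big[g^2\sum_{e,\sigma}(\nabla_e\chi_\sigma)^2\Big].
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ims}]
Expanding the squares gives
\[
 \sum_\sigma\big(\nabla_e(\chi_\sigma g)\big)^2
 =(\nabla_eg)^2+g^{e,0}g^{e,1}\sum_\sigma(\nabla_e\chi_\sigma)^2.
\]
We conclude with $w\le1$ and $q(1-q)|g^{e,0}g^{e,1}|\le\E_e[g^2]$.
\end{proof}

\subsection{Exclusion of intermediate traps}

Let $\tau(x)=(x-q^r)/(1-q^r)$. We assume from now on that, for a fixed $c>0$,
\begin{equation}\label{H1}
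 w(d)\ge c\,n^{-r\tau(x)}\quad\text{whenever }q^r\le x\le1\text{ and }d\le xm.
 \tag{H1}
\end{equation}
For $1\le j\le r-1$ and $q\in[0,q_0]$, the arithmetic-geometric mean inequality
gives $q^j<1-\frac jr+\frac jrq^r$, that is, $r\tau(q^j)<r-j$. By compactness we
can fix $\varepsilon\in(0,(1-q_0)/2)$ and $\theta_0\in(0,1]$ such that
\begin{equation}\label{eq:slack}
 w(d)\ge n^{j-r+\theta_0}\quad\text{if }1\le j\le r-1
 \text{ and }d\le(q^j+\varepsilon)m .
\end{equation}
This inequality explains why intermediate traps do not matter. A trap built
around $j$ vertices has to hold about $n^{r-j}$ cells in place, and most of them
will have codegree at most $(q^j+\varepsilon)m$. We count the exceptions by
\[
 W_j=n^{j-r}\max_{J\subset[n],\,|J|=j}
 \#\{e\supset J:\ d_e>(q^j+\varepsilon)m\}.
\]
We also fix $\delta>0$ with $3\sqrt\delta<1-q_0$.

\begin{definition}[Negligible functional]
A function $U=U_n\ge0$ is \emph{negligible} if there is a fixed $\theta>0$ such
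that $\E[Ug^2]\le Cn^{-\theta}\|g\|_w^2$ for all $g$ which vanish on
$\{\bar Z>1-\delta\}$.
\end{definition}

\begin{lemma}[First scale]\label{lem:base}
Under \eqref{H1}, $W_1$ is negligible.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
For an $(r-1)$-set $y$, let $\xi_y=(m+1)^{-1}\sum_{e\supset y}Z_e$. If
$y\subset e$, then $d_e\le(m+1)\xi_y$. Therefore
\begin{equation}\label{eq:W1}
 W_1\le n^{1-r}\,\#\{y:\ \xi_y\ge q+\varepsilon/2\}.
\end{equation}
Put $\delta'=(1-q_0)\delta/(12r)$. Call a cell \emph{fast} if
$d_e\le(1-\delta')m$, and \emph{slow} otherwise. Since
$\tau(1-\delta')\le1-\delta'$, a fast cell has $w(d_e)\ge n^{\delta'-r}$. Let
$\psi$ equal $0$ below $q$, equal $1$ above $q+\varepsilon/2$, and be affine in
between. The functions
\[
 u_e=n^{-r}\,\ind{e\text{ fast}}\sum_{y\subset e}\psi(\xi_y)
\]
satisfy the assumptions of \eqref{eq:ibp2} with $V=n^r$. It thus suffices to
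show that $\sum_eu_eY_e\ge cW_1$ on $\{\bar Z\le1-\delta\}$. Write
\begin{equation}\label{eq:drift}
 n^r\sum_eu_eY_e=\sum_y\psi(\xi_y)\sum_{e\supset y,\ e\text{ fast}}Y_e ,
\end{equation}
and let $\cH=\{y:\xi_y>1-2\delta'\}$.

If $y\notin\cH$, all the cells containing $y$ are fast. The contribution of $y$
to \eqref{eq:drift} is then
\[
 (m+1)\psi(\xi_y)(\xi_y-q)\ge\tfrac\varepsilon2(m+1)\ind{\xi_y\ge q+\varepsilon/2}.
\]

If $y\in\cH$, then $\psi(\xi_y)=1$ and fewer than $2\delta'(m+1)$ of the cells
containing $y$ are absent. The contribution of $y$ is at least
\begin{equation}\label{eq:high}
 (1-q_0)\,\#\{e\supset y:\ e\text{ fast}\}-2\delta'(m+1).
\end{equation}
Let $h=|\cH|/\binom n{r-1}$. As $\bar Z$ is the average of the $\xi_y$, we have
$h(1-2\delta')\le1-\delta$, whence $h\le1-\delta/2$. Let $s$ be the number of
slow cells. All the $(r-1)$-subsets of a slow cell lie in $\cH$. So the
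orderings of the slow cells form a subset of $[n]^r$ of size $r!\,s$, whose $r$
projections to $[n]^{r-1}$ have size at most $P=(r-1)!\,|\cH|\le hn^{r-1}$. The
Loomis--Whitney inequality \cite{LW} gives $r!\,s\le P^{r/(r-1)}$, and so
\[
 rs\le|\cH|\,h^{1/(r-1)}n\le\Big(1-\frac\delta{2r}\Big)n|\cH| .
\]
The number of pairs $(y,e)$ with $y\in\cH$, $y\subset e$ and $e$ fast is
therefore
\[
 (m+1)|\cH|-rs\ge\frac\delta{3r}(m+1)|\cH|.
\]
By \eqref{eq:high}, the total contribution of $\cH$ is at least
$2\delta'(m+1)|\cH|$. We conclude with \eqref{eq:W1}.
\end{proof}

For a cell $e$, $i\in e$ and $v\notin e$, write $e-i+v$ for the cell in which $v$
replaces $i$. For $\emptyset\ne I\subset J\subset e$ with $|J|=j$, set
\[
 T_{I,e}=\frac1m\sum_{v\notin e}\prod_{i\in I}Y_{e-i+v},\qquad
 Q_{I,J}=n^{j-r}\sum_{e\supset J}T_{I,e}^2 .
\]
These statistics control the codegrees, because
\begin{equation}\label{eq:codeg}
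 \frac{d_e}m\le\frac1m\sum_{v\notin e}\prod_{i\in J}(q+Y_{e-i+v})
 \le q^j+\sum_{\emptyset\ne I\subset J}|T_{I,e}| .
\end{equation}
Let $\sigma$ run over the pairs $(I,J)$ with $|J|=j$. With $K=n^{1/4}$, define
\[
 \Phi_j=K^{-1}\log\sum_\sigma\ee^{KQ_\sigma}\ \ge\ \max_\sigma Q_\sigma .
\]
By \eqref{eq:codeg},
\begin{equation}\label{eq:control}
 W_j\le C\Phi_j,\qquad \max_ed_e\le\big(q^r+2^r\sqrt{\Phi_r}\big)m .
\end{equation}

\begin{lemma}[All scales]\label{lem:scales}
Under \eqref{H1}, for $2\le j\le r$, the function $\Phi_j$ is negligible and
$\sum_e(\nabla_e\Phi_j)^2\le C/n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
We use induction on $j$. By Lemma~\ref{lem:base} and \eqref{eq:control}, we may
assume that $W_{j-1}$ is negligible. Put $V=n^{r-j+1}\ge n$.

We first treat a single $Q=Q_{I,J}$. It is a homogeneous polynomial of degree
$2|I|$ in the variables $Y_e\in[-1,1]$. The variable $Y_e$ can occur in it only
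if $J\setminus e$ is a single vertex, which leaves $O(V)$ cells. Such a variable
occurs in at most $r$ of the $T_{I,e'}$ with $e'\supset J$, and it occurs
linearly, in one monomial of each. Hence
\[
 |\partial_eQ|\le C/V,\qquad|\partial_e^2Q|\le C/(nV).
\]
By \eqref{eq:slack}, the functions
$u_e=\ind{d_e\le(q^{j-1}+\varepsilon)m}\,\partial_eQ$ satisfy the assumptions of
\eqref{eq:ibp2}. Each cell occurring in $Q$ contains a $(j-1)$-subset of $J$, so
the indicator vanishes for at most $jVW_{j-1}$ of them. Euler's identity gives
\[
 2|I|\,Q=\sum_eY_e\,\partial_eQ\le\sum_eu_eY_e+CW_{j-1}.
\]
Thus the $Q_\sigma$ are negligible, with constants independent of $\sigma$.

We now pass to $\Phi_j$. The numbers $\pi_\sigma=\ee^{K(Q_\sigma-\Phi_j)}$ sum to
$1$. Their entropy is at most $C\log n$, so that
\begin{equation}\label{eq:softmax}
 \Phi_j\le\sum_\sigma\pi_\sigma Q_\sigma+CK^{-1}\log n .
\end{equation}
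Fix a configuration. Let $t_{e,\sigma}$ and $t_e$ be the changes of $Q_\sigma$
and $\Phi_j$ when $Z_e$ is flipped. We have $K|t_{e,\sigma}|\le1$ and
$\sum_et_{e,\sigma}^2\le C/n$. Since
$t_e=K^{-1}\log\sum_\sigma\pi_\sigma\ee^{Kt_{e,\sigma}}$, we get
$t_e^2\le C\sum_\sigma\pi_\sigma t_{e,\sigma}^2$. This proves the gradient
bound. The flip multiplies $\sqrt{\pi_\sigma}$ by
$\ee^{K(t_{e,\sigma}-t_e)/2}$, so we also get
\[
 \sum_{e,\sigma}(\nabla_e\sqrt{\pi_\sigma})^2\le CK^2/n\le1 .
\]
Let $g$ vanish on $\{\bar Z>1-\delta\}$. By Lemma~\ref{lem:ims},
\[
 \sum_\sigma\E[Q_\sigma\pi_\sigma g^2]
 \le Cn^{-\theta}\sum_\sigma\|\sqrt{\pi_\sigma}\,g\|_w^2
 \le2Cn^{-\theta}\|g\|_w^2 .
\]
Together with \eqref{eq:softmax}, this shows that $\Phi_j$ is negligible.
\end{proof}

\subsection{A weighted Efron--Stein inequality}

Let $\varepsilon_n=(\log n)^{-2}$. Our second assumption is
\begin{equation}\label{H2}
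 \min\{w(d):\ d\le(q^r+\varepsilon_n)m\}\longrightarrow1. \tag{H2}
\end{equation}
Let $\vartheta$ equal $0$ below $1-2\delta$, equal $\pi/2$ above $1-\delta$, and
be affine in between. Put $\chi_1=\cos\vartheta(\bar Z)$ and
$\chi_2=\sin\vartheta(\bar Z)$.

\begin{theorem}[Weighted Efron--Stein inequality]\label{thm:ES}
Assume \eqref{H1} and \eqref{H2}. Uniformly over the functions $f$ with
$\E[f]=0$, $\E[f^2]\le1$ and $\cD_w(f)\le1$,
\[
 \cD_w(f)\ \ge\ \E[\chi_1^2f^2]
 +(1-q-3\sqrt\delta)\,N\,(\min w)\,\E[\chi_2^2f^2]-o(1).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:ES}]
Let $f_i=\chi_if$. Since $\sum_e(\nabla_e\chi_i)^2=O(1/N)$, Lemma~\ref{lem:ims}
gives
\[
 \cD_w(f)\ge\cD_w(f_1)+\cD_w(f_2)-o(1).
\]

We start with $f_2$. Let $g$ vanish on $\{\bar Z<1-2\delta\}$, with
$\E[g^2]=1$. The numbers $x_e=\E[Z_eg^2]$ have average at least $1-2\delta$. By
the triangle inequality in $L^2$,
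\begin{align*}
 q(1-q)\E[(\nabla_eg)^2]&\ge\big(\sqrt{(1-q)x_e}-\sqrt{q(1-x_e)}\big)^2\\
 &\ge(1-q)x_e-\sqrt{1-x_e}.
\end{align*}
Summing over $e$ and using the concavity of the square root,
\[
 \cD_1(g)\ge N\big((1-q)(1-2\delta)-\sqrt{2\delta}\big)\ge N(1-q-3\sqrt\delta).
\]
By homogeneity, this gives the required bound on $\cD_w(f_2)$.

For $f_1$, let $\Theta=\frac\pi2\min(1,4^r\varepsilon_n^{-2}\Phi_r)$,
$\chi=\cos\Theta$ and $f_3=\chi f_1$. Lemma~\ref{lem:scales} gives
$\sum_e(\nabla_e\Theta)^2=o(1)$. Lemma~\ref{lem:ims}, applied to
$(\cos\Theta,\sin\Theta)$, then gives $\cD_w(f_1)\ge\cD_w(f_3)-o(1)$.

If $\nabla_ef_3\ne0$, then $\chi\neq0$ for one of the two values of $Z_e$, and
so $d_e\le(q^r+\varepsilon_n)m$ by \eqref{eq:control}. By \eqref{H2} and the
Efron--Stein inequality,
\[
 \cD_w(f_3)\ge(1-o(1))\,\cD_1(f_3)\ge(1-o(1))\var f_3 .
\]
It remains to show that $\var f_3=\E[f_1^2]-o(1)$. We have
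\[
 (1-\chi)^2\le1-\chi^2\le C\varepsilon_n^{-2}\Phi_r,
\]
and $\Phi_r$ is negligible. Taking $g=f_1$ in the definition gives
$\E[f_3^2]=\E[f_1^2]-o(1)$. Taking $g=\chi_1$ gives $(1-\chi)\chi_1\to0$ in
$L^2$. Also $\chi_1\to1$ in $L^2$, because $1-2\delta>q_0$. Consequently
$\E[f_3]=\E[(\chi\chi_1-1)f]\to0$.
\end{proof}

\section{Application to the spectral gap}\label{sec:gap}

\subsection{Sharp asymptotics}

For $x\ge0$ and $0<z<1$, let
\[
 H(x,z)=q+(1-q)\Big(\ee^x+\sum_{k\ge1}\frac{\nu_k\,x^k}{k!\,(k-z)}\Big).
\]
The map $z\mapsto zH(\ell,z)$ increases from $0$ to $\infty$. Hence
\eqref{eq:gamma}, which reads $\gamma H(\ell,\gamma)=1$, has a unique root. For
$z\le1/2$ we have $H(x,z)\le C\ee^x$, and $H(x,z)\sim(1-q)\ee^x$ uniformly as
$x\to\infty$. For fixed $z$, we have $H(x,z)\to1$ as $x\to0$. It follows that
\begin{equation}\label{eq:gammabounds}
 c\,\ee^{-\ell}\le\gamma\le\frac1{q+(1-q)\ee^\ell},
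\end{equation}
that $\gamma\to1$ if and only if $\ell\to0$, and that
$\gamma\sim\ee^{-\ell}/(1-q)$ if $\ell\to\infty$. We set
\[
 \Lambda=\min\{\gamma,\,N\ee^{-\lambda}\}.
\]

\begin{lemma}[Effective rates]\label{lem:rates}
Fix $\eta\in(0,1)$ and let $0<z=z_n\le1-\eta$.
\begin{enumerate}
\item $\kappa_z(d)\ge c\,\ee^{-\beta d}$ for all $d\le m$. If $q^r\le x\le1$ and
$d\le xm$, then $\kappa_z(d)\ge c\Lambda n^{-r\tau(x)}$.
\item If $z\le\gamma$ and $d\le(q^r+\varepsilon_n)m$, then
$\kappa_z(d)\ge(1-o(1))\min\{\gamma,cn\Lambda\}$.
\item $(1-q)N\kappa_z(d)\ge(1-o(1))\Lambda$ for all $d\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rates}]
We have $k-z\ge\eta(k+1)/2$ for $k\geq1$. If $B$ is binomial with parameters $d$
and $p$, this gives
\begin{equation}\label{eq:R}
 R_z(d)\le C\ee^{\beta d}\,\E\Big[\frac1{B+1}\Big]
 \le C\ee^{\beta d}\min\Big\{1,\frac1{(d+1)p}\Big\}.
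\end{equation}
The first bound in (1) follows. For the second, write
$\ee^{-\lambda x}=(\ee^{-\ell})^{1-\tau(x)}(\ee^{-\lambda})^{\tau(x)}$, and use
$\ee^{-\ell}\ge(1-q_0)\Lambda$ and $\ee^{-\lambda}\ge n^{-r}\Lambda$.

For (2), suppose first that $\lambda\ge\frac{2(r+1)}{1-q_0}\log n$. Then (1)
gives $\kappa_z(d)\ge c\,n^{r+1}\ee^{-\lambda}\ge cn\Lambda$. In the opposite
case, $\rho d\le\ell+o(1)$. Since $0\le\partial_x\log H(x,z)\le C$, we get
\[
 1/\kappa_z(d)\le H(\rho d,z)\le(1+o(1))H(\ell,z)\le(1+o(1))/\gamma .
\]

For (3), we may take $d=m$, since $\kappa_z$ is decreasing, and we may argue
along subsequences. If $\lambda$ is bounded, then $N\kappa_z(m)\to\infty$ by
(1). If $\lambda\to\infty$, then $mp\to\infty$, and \eqref{eq:R} gives
$(1-q)\kappa_z(m)\sim\ee^{-\lambda}$.
\end{proof}

\begin{theorem}[Spectral gap]\label{thm:gap}
Fix $r\ge2$ and $q_0<1$. As $n\to\infty$, uniformly in $p\in(0,1)$ and
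$q\in(0,q_0]$,
\[
 \gap=(1+o(1))\min\Big\{\gamma,\ \binom nr(1-p)^{n-r}\Big\}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{Lower bound.} Fix $\eta\in(0,1)$, and let $z=(1-\eta)\Lambda$ and
$w=\min(1,\kappa_z/\Lambda)$. By Lemma~\ref{lem:rates}, the weight $w$ satisfies
\eqref{H1} and \eqref{H2}, and $(1-q)N\min w\ge1-o(1)$.

Suppose that $\gap<z$ for infinitely many $n$. For these $n$,
Proposition~\ref{prop:reduction} gives a function $f$ with
$\cD_{\kappa_z}(f)<z\var f$. After normalization, $\E[f]=0$, $\E[f^2]=1$ and
$\cD_w(f)<1-\eta$. But Theorem~\ref{thm:ES} gives
\[
 \cD_w(f)\ge1-\frac{3\sqrt\delta}{1-q_0}-o(1),
\]
which is a contradiction if $\delta$ is small enough.

\emph{Upper bound.} The function $f=\prod_eZ_e$ has variance $q^N(1-q^N)$ and
energy $Nq^N(1-q)\kappa(m)\le Nq^N\ee^{-\lambda}$. Hence
$\gap\le(1+o(1))N\ee^{-\lambda}$.

It remains to prove that $\gap\le(1+o(1))\gamma$ along subsequences on which
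$\gamma\le N\ee^{-\lambda}$ and $\ell$ has a limit in $[0,\infty]$. On such a
subsequence, \eqref{eq:gammabounds} gives $\lambda=O(\log n)$. So $p$, $\beta$
and $\rho$ are $O(\log n/n)$, and they differ by $o(1/n)$.

If $\ell\to0$, then $\gamma\to1$ and \eqref{eq:onecell} suffices. If
$\ell\to\infty$, then \eqref{eq:onecell} gives
\[
 \gap\le\frac{\E[(1-p)^{d_e}]}{1-q}=\frac{(1-pq^r)^m}{1-q}
 \sim\frac{\ee^{-\ell}}{1-q}\sim\gamma .
\]

Suppose finally that the limit of $\ell$ is in $(0,\infty)$. Then $\gamma$ stays
away from $0$ and $1$. With $s=(1-q)\gamma$, consider
\[
 F=\sum_eY_e-s\sum_eZ_e\Psi_e,\qquad
 \Psi_e=\sum_{\emptyset\ne S\subset\cB_e}\frac{\rho^{|S|/2}}{|S|-\gamma}\,\phi_S .
\]
Here $f=\E[F|Z]=\sum_eY_e$. The coefficient $F_S$ equals
$-s\nu_{|S|}\rho^{|S|/2}/(|S|-\gamma)$ if $S$ lies in the book of a present cell,
and it vanishes otherwise. Thus $h_e=-sR_\gamma(d_e)$, and both inequalities in
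\eqref{eq:CS} are equalities for $z=\gamma$.

Next we bound the loss in Jensen's inequality. When $Z_e$ is switched to $1$,
the new term $-s\Psi_e$ is a function of $Z$. Each of at most $rm$ other cells
$e'$ gains the set $e\cup e'$ in its book, which changes $\Psi_{e'}$ by
\[
 \rho\sum_{S\subset\cB_{e'}}\frac{\rho^{|S|/2}}{|S|+1-\gamma}\,\phi_S ,
\]
where $\cB_{e'}$ is the book before the switch. A nonempty $S$ lies in at most
$r+1$ books. Hence, on $\{Z_e=0\}$,
\[
 \var(\Delta_eF\,|\,Z)\le(r+1)\rho^2\sum_{e':\,|e\cup e'|=r+1}\ee^{\beta d_{e'}}.
\]
For fixed $k$, the moment $\E[\ee^{k\beta d_e}]=(1+q^r(\ee^{k\beta}-1))^m$ is
bounded, and conditioning on $Z_e=0$ can only lower the codegrees. The
conditional variance therefore has mean $O(n\rho^2)=o(1)$. By
Lemma~\ref{lem:form} and \eqref{eq:meanincr},
\begin{multline}\label{eq:test}
 \frac{\cE(F)-\gamma\var F}{Nq(1-q)}
 =\E\Big[(1-q)\gamma^2R_\gamma(d_e)+\kappa(d_e)\big(1-sR_\gamma(d_e)\big)^2\Big]
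 -\gamma+o(1).
\end{multline}
Now $\rho d_e-\ell\to0$ in probability and $\rho\to0$. By \eqref{eq:R} and the
moment bound above, $\kappa(d_e)-\kappa_*$ and $R_\gamma(d_e)-R_*$ tend to $0$ in
every $L^k$, where
\[
 \frac1{\kappa_*}=q+(1-q)\ee^\ell,\qquad
 R_*=\sum_{k\ge1}\frac{\nu_k\,\ell^k}{k!\,(k-\gamma)} .
\]
Equation \eqref{eq:gamma} says that $1/\gamma=1/\kappa_*+(1-q)R_*$, so that
$1-sR_*=\gamma/\kappa_*$. The expectation in \eqref{eq:test} is thus
\[
 \gamma^2\big((1-q)R_*+1/\kappa_*\big)+o(1)=\gamma+o(1).
\]
As $\var F\ge\var f=Nq(1-q)$, we obtain $\gap\le\gamma+o(1)$.
\end{proof}

\subsection{The localization transition}

The next statement follows from Theorem~\ref{thm:gap} and the asymptotics of
$\gamma$. In its second part, $\lambda=b\log n+o(1)$.

\begin{corollary}\label{cor:phases}
Fix $r\ge2$.
\begin{enumerate}
\item If $q$ stays away from $1$, then $\gap\to1$ if and only if $\ell\to0$ and
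$\liminf\binom nr(1-p)^{n-r}\ge1$.
\item If $q\in(0,1)$ and $b>0$ are fixed and $p=b\log n/n$, then
\[
 \gap\sim
 \begin{cases}
 n^{-bq^r}/(1-q)&\text{if }b<r/(1-q^r),\\
 n^{r-b}/r!&\text{if }b\ge r/(1-q^r).
 \end{cases}
\]
\end{enumerate}
\end{corollary}

\begin{theorem}[Localization of the slowest mode]\label{thm:loc}
Fix $r\ge2$ and let $q\le q_0<1$. Let $-\mathsf LF=\gap\cdot F$ and $\E[F^2]=1$.
\begin{enumerate}
\item If $N\ee^{-\lambda}/\gamma\to0$, then $\E[(1-\bar Z)F^2]\to0$.
\item If $N\ee^{-\lambda}/\gamma\to\infty$ and $\ell\to\infty$, then
$\E[(\bar Z-q)^2F^2]\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
In both cases $z=\gap\sim\Lambda$ tends to $0$. Let $f=\E[F|Z]$, so that
$\E[f]=0$ and $\E[f^2]\le1$. By \eqref{eq:chaos},
$\E[(F-f)^2]\le\cE^Z(F)\le z$. We may therefore replace $F$ by $f$ in the
conclusions. Proposition~\ref{prop:reduction} gives $\cD_{\kappa_z}(f)\le z$.

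In case (1), fix $M\ge2$ and let $w=\min(1,\kappa_z/(M\Lambda))$. Since
$\Lambda/\gamma\to0$, Lemma~\ref{lem:rates} shows that \eqref{H1} and \eqref{H2}
hold. Moreover $\cD_w(f)\le1/M+o(1)$. By Theorem~\ref{thm:ES},
\[
 \E[(1-\bar Z)f^2]\le2\delta+\E[\chi_1^2f^2]\le2\delta+1/M+o(1).
\]
We let $\delta\to0$ and $M\to\infty$.

In case (2), Lemma~\ref{lem:rates}(1) gives $\cD_1(f)\le C\ee^\lambda z=o(N)$.
Applying \eqref{eq:ibp} with $w=1$ and $u_e=(\bar Z-q)/N$, we find
$\E[(\bar Z-q)^2f^2]\le(\cD_1(f)/N)^{1/2}+1/N\to0$.
\end{proof}

For fixed $q$ and $\lambda\to\infty$, the two cases mean that
$\lambda-(1-q^r)^{-1}\log N$ tends to $+\infty$ and to $-\infty$ respectively.
The transition thus takes place in a window of width $O(1/n)$ in $p$.

\begin{remark}\label{rem:star}
The assumption $q\le q_0$ cannot be dropped. Take $r=2$, $1-q=n^{-1/3}$ and
$p=\frac56n^{-2/3}\log n$. Both terms in \eqref{eq:main} are then of order
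$n^2\ee^{-\lambda}$. However, the test function $\prod_{e\ni1}Z_e$ gives
\[
 \gap\le\frac{(n-1)(1-pq)^{n-2}}{1-q^{n-1}}\sim n^{11/6}\ee^{-\lambda}.
\]
So a single vertex of full degree is a deeper trap in this regime.
\end{remark}

\section{Application to mixing times}\label{sec:mix}

Let $t_{\mathrm{mix}}$ be the first time at which the law of the process is
within $1/4$ of $\mu$ in total variation, for every initial state. A complete
first layer slows down mixing well before it affects the gap.

\begin{theorem}[Mixing time]\label{thm:mix}
Fix $r\ge2$ and $q_0<1$, and let $L=\log\frac1{qp(1-p)}$. For large $n$, all
$p\in(0,1)$ and all $q\in(0,q_0]$,
\[
 \frac{c\,\ee^\lambda}{(1+\lambda)^r}\le t_{\mathrm{mix}}
 \le C\,\ee^\lambda L\log(nL).
\]
In particular, if $p=b\log n/n$ with $b>0$ fixed and $\log(1/q)=n^{o(1)}$, then
$t_{\mathrm{mix}}=n^{b+o(1)}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
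\emph{Upper bound.} We use two facts from \cite{DS}. First, a product of
Bernoulli laws of parameter $x$ satisfies
$\Ent(g^2)\le C\log\frac1{x(1-x)}\sum_i\E[\var_ig]$, where $\var_i$ is the
variance in the coordinate $i$ and $C$ is universal. Second, if a finite
reversible chain satisfies $\Ent(F^2)\le M\cE(F)$ for all $F$, then its relative
entropy decays at least as fast as $\ee^{-4t/M}$. In our case
$\log(1/\min\mu)\le Cn^{r+1}L$. By Pinsker's inequality, it suffices to show
that one can take $M=C\ee^\lambda L$.

Let $g=\E[F^2|Z]^{1/2}$. The first fact, applied to each layer, gives
\[
 \Ent(F^2)=\E[\Ent(F^2|Z)]+\Ent(g^2)\le CL\big(\cE^Z(F)+\cD_1(g)\big).
\]
On $\{Z_e=0\}$, let $G(S)$ be the value of $F$ after adding the cell $e$ and a
set $S\subset\cB_e$ of hyperedges. Let $S$ contain each element of $\cB_e$
independently with probability $p$. By the triangle inequality in $L^2$,
\[
 (\nabla_eg)^2\le2\,\E[(\Delta_eF)^2\,|\,Z]+2\,\E[(G(S)-G(\emptyset))^2\,|\,Z].
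\]
As $S$ is empty with probability at least $\ee^{-\lambda}$, we have
$\E_S[(G(S)-G(\emptyset))^2]\le2\ee^\lambda\var_SG$. We bound this variance by
the Efron--Stein inequality and sum over $e$. Each $\alpha$ lies in at most $r+1$
books and $\kappa\ge\ee^{-\lambda}$, so Lemma~\ref{lem:form} yields
$\cD_1(g)\le4(r+1)\ee^\lambda\cE(F)$.

\emph{Lower bound.} Start with all the cells and hyperedges present. Let
$\zeta=\zeta_0/(1+\lambda)$, where $\zeta_0>0$ is a small constant, and put
\[
 d_0=\lceil m-2^rr\zeta n\rceil,\qquad t=\zeta^r\ee^\lambda/4 .
\]
For $\zeta_0$ small enough, $(1-p)^{d_0}\le2\ee^{-\lambda}$. Call $e$ a
\emph{seed} if it is removed by time $t$, and $d_e\ge d_0$ at all times up to its
first removal.

While $e$ is present, the number $k$ of hyperedges containing it increases at
rate $p(d_e-k)$ and decreases at rate $(1-p)k$. Until $e$ is removed or $d_e$
falls below $d_0$, this number can thus be coupled to dominate a stationary birth
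and death chain whose law is binomial with parameters $d_0$ and $p$. The cell is
removed at rate at most $1$, and only when $k=0$. Hence $e$ is a seed with
probability at most $t(1-p)^{d_0}\le\zeta^r/2$. Since $N\le n^r/2$, there are
fewer than $(\zeta n)^r$ seeds with probability at least $3/4$. We work on this
event.

Call a set $J$ with $|J|\le r$ \emph{heavy} if it lies in at least
$(\zeta n)^{r-|J|}$ seeds. Seeds are heavy and the empty set is not. Let
$\mathcal C$ be the set of cells which contain a heavy set. There are at most
$\binom rj(\zeta n)^j$ heavy sets of size $j$. So, for $\zeta_0$ small enough,
\[
 |\mathcal C|\le2^r\zeta n^r\le(1-q_0)N/2 .
\]
If $|J|<r$ and $J$ is not heavy, double counting shows that $J\cup\{v\}$ is heavy
for at most $r\zeta n$ vertices $v$. Hence, for $e\notin\mathcal C$, at most
$2^rr\zeta n$ of the sets $e\cup\{v\}$ contain a cell of $\mathcal C$. If some
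cell outside $\mathcal C$ were removed by time $t$, the first such cell would
therefore be a seed, which is absurd. Consequently $\bar Z\ge(1+q_0)/2$ at time
$t$. Under $\mu$ this event has probability $o(1)$, and so $t_{\mathrm{mix}}>t$.
\end{proof}

\begin{remark}
In the sparse regime $p,q\to0$ considered in \cite{DV}, take for instance $r=2$,
$q=1/\log n$ and $p=b\log n/n$ with $0<b<2$. The gap tends to $1$, as for
independent variables, while the mixing time is $n^{b+o(1)}$. We have not
determined the mixing time up to a constant factor, nor whether there is a
cutoff in total variation.
\end{remark}

\end{document}
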